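# Gradient Descent for the Best Rank-One Approximation of Any Symmetric Tensor of Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Liu and Wang proved that suitably initialized gradient descent finds the best rank-one approximation of a symmetric order-3 tensor whose factors are orthogonal and whose largest factor is separated from the others. We remove both assumptions. Let $K$ be the ratio of the spectral norm of the unfolding to that of the tensor, and let $s\le n$ be the stable rank of the unfolding. For every symmetric order-3 tensor and every $\eta\in(0,1]$, we show that $s^{1+\eta}\gamma^{-O_\eta(K^2)}$ runs from a new random initialization suffice to come within relative distance $\gamma$ of any prescribed global minimizer. If that minimizer is nondegenerate and $\gamma$ is small enough, gradient descent converges to it linearly. The number of gradient evaluations is thus almost linear in the dimension for every fixed $K$ and $\gamma$. Orthogonal tensors have $K=1$. The proof rests on a dimension-free operator inequality. Examples show that the dependence on $s$ and $K$ is nearly optimal.

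**AMS subject classifications:** 15A69, 65K10, 90C26

**Key words:** Gradient descent, random initialization, best rank-one approximation, nonorthogonal tensors, linear convergence.

## 1 Introduction

The best rank-one approximation of a matrix can be read off from its singular value decomposition. For tensors the same problem is NP-hard, already for symmetric tensors of order three [9]. It is nevertheless the basic step of greedy tensor decomposition, so it is natural to ask when a simple method solves it globally.

We begin with notation. Let $\mathcal A\in\bigotimes^3\mathbb R^n$ be nonzero and symmetric, with slices $[A_k]_{ij}=[\mathcal A]_{ijk}$. Put
$$\mathcal A(u)=\sum_k u_kA_k,\qquad \mathcal A(u,v)=\mathcal A(u)v,\qquad \mathcal A(u,v,w)=w^T\mathcal A(u)v .$$
We use the same formulas, without conjugation, for complex vectors. The spectral norms of $\mathcal A$ and of its $n\times n^2$ unfolding are
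$$\lambda=\max_{u\in\mathbb R^n,\ \|u\|=1}\mathcal A(u,u,u),\qquad \sigma=\max_{u\in\mathbb R^n,\ \|u\|=1}\|\mathcal A(u)\|_F=\Big\|\sum_kA_k^2\Big\|^{1/2}.$$
Banach's theorem [2] states that, for real vectors,
$$|\mathcal A(u,v,w)|\le\lambda\|u\|\|v\|\|w\|.\tag{1.1}$$
Throughout, $K$ and $s$ are any numbers with
$$K\ge\sigma/\lambda,\qquad s\ge\|\mathcal A\|_F^2/\sigma^2.\tag{1.2}$$
Both are at least 1. One may always take $K=\sqrt n$ and $s=\min\{n,r\}$, where $r$ is the CP rank. The best rank-one approximation problem is
$$f_*=\min_{z\in\mathbb R^n} f(z),\qquad f(z)=\tfrac16\|\mathcal A-z^{\otimes3}\|_F^2.\tag{1.3}$$

Global guarantees for local methods usually assume that the factors are orthogonal or nearly so. Anandkumar et al. [1] analyze the power method, with polynomially many restarts, for small perturbations of orthogonal tensors. Sharan and Valiant [20] treat incoherent factors. The work we improve is that of Cai, Liu and Wang [7, Theorem 3.1]. They assume $\mathcal A=\sum_{i=1}^rx_i^{\otimes3}$ with orthogonal factors of decreasing norms, and set
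$$\kappa=\frac{\|x_1\|^3}{\|x_r\|^3},\qquad \delta=\frac{\|x_1\|^6-\|x_2\|^6}{3\|x_1\|^6}.\tag{1.4}$$
For $\delta>0$, they start gradient descent from an average over $C_\delta n$ random vectors. They prove linear convergence to $x_1$ after an initial stage whose length is bounded by a multiple of $r^{2.1}\kappa^{4.2}$, up to logarithms.

For general tensors there are approximation schemes. Fernandez de la Vega et al. [8] compute $\lambda$ up to an error $\epsilon\|\mathcal A\|_F$. Barak, Kelner and Steurer [3], and recently Bernasconi and Malavolta [5], also measure the error in a Frobenius norm. Such norms grow with the rank even for orthogonal tensors. Brandão and Harrow [6] obtain errors of operator norm type for certain structured inputs, using nets of size $n^{O(1/\epsilon^2)}$. Ma, Shi and Steurer [15] and Schramm and Steurer [19] decompose tensors through Gaussian contractions $\mathcal A(g)$, whose norm is $O(\sigma\sqrt{\log n})$. Applied to (1.3), that technique leads to $n^{O(K^2/\epsilon^2)}$ trials for relative error $\epsilon$ in $\lambda$. We know of no earlier bound in terms of $K$ in which the power of $n$ is independent of $K$ and of the accuracy.

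This paper makes two contributions. First, after describing the landscape in Section 2, we prove in Sections 3 and 4 a global convergence theorem for every symmetric order-3 tensor, with cost almost linear in $s$. One consequence is that $\lambda$ can be computed up to an error $\epsilon\sigma$ with $n^{1+\eta}e^{O_\eta(1/\epsilon^2)}$ gradient evaluations. Second, Section 5 shows that the factor $s$ and the exponent $K^2$ in the theorem cannot be substantially lowered. Our upper bounds count operations in exact arithmetic.

## 2 Landscape of the optimization model without orthogonality

Differentiation gives
$$\nabla f(z)=\|z\|^4z-\mathcal A(z,z),\qquad \nabla^2f(z)=\|z\|^4I+4\|z\|^2zz^T-2\mathcal A(z).\tag{2.1}$$
Without orthogonality, the factors need not point towards critical points. For example, let $\mathcal A=a_1^{\otimes3}+a_2^{\otimes3}$ with unit vectors satisfying $0<|a_1^Ta_2|<1$. Then $\mathcal A(a_1,a_1)$ is not parallel to $a_1$. Thus a CP decomposition does not by itself solve (1.3). The following facts hold in general.

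**Theorem 2.1** (Global Minimizers and Smoothness). *The global minimizers of $f$ are the vectors $\lambda^{1/3}u$ with $\|u\|=1$ and $\mathcal A(u,u,u)=\lambda$. Moreover,*
$$6\big(f(z)-f_*\big)=(\|z\|^3-\lambda)^2+2\big(\lambda\|z\|^3-\mathcal A(z,z,z)\big).\tag{2.2}$$
*If $\lambda=1$, then on the ball $\|z\|\le1.1$ the Hessian has norm at most $10$ and is $30$-Lipschitz.*

*Proof.* Expanding the square shows that $6f(z)-\|\mathcal A\|_F^2+\lambda^2$ equals the right side of (2.2). Both terms there are nonnegative, and they vanish together exactly at the stated vectors. By (1.1) and (2.1), on the ball of radius $R=1.1$ the Hessian has norm at most $5R^4+2R<10$. Its derivative in any unit direction has norm at most $20R^3+2<30$. □

The next theorem bounds $K$ when the factors are linearly independent. The lengths of the factors play no role.

**Theorem 2.2** (Nonorthogonal Factors). *Let $\mathcal A=\sum_{i=1}^r\lambda_ia_i^{\otimes3}$, where $\lambda_1\ge\dots\ge\lambda_r>0$ and the $a_i$ are linearly independent unit vectors with Gram matrix $G$. Then $\sigma/\lambda\le\|G\|\|G^{-1}\|$.*

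*Proof.* For a unit vector $u$, put $c_i=\lambda_ia_i^Tu$. The Schur product theorem gives $(\|G\|I-G)\circ G\succeq0$. Hence
$$\|\mathcal A(u)\|_F^2=c^T(G\circ G)c\le\|G\|\|c\|^2\le\lambda_1^2\|G\|^2.$$
The vector $v=[a_1,\dots,a_r]G^{-1}e_1$ satisfies $\|v\|^2\le\|G^{-1}\|$ and $\mathcal A(v,v)=\lambda_1a_1$. So (1.1) gives $\lambda_1\le\lambda\|G^{-1}\|$. □

## 3 Gradient descent finds the best rank-one approximation of any symmetric tensor

We keep the iteration and the form of the step size used in [7]:
$$z_{k+1}=z_k-\mu_k\nabla f(z_k),\qquad \mu_k=\mu/\|z_k\|^4,\qquad 0<\mu\le1/30.\tag{3.1}$$
The initial guess is new. Define homogeneous polynomials $P_p$ of degree $p$ by
$$P_2(w)=w^Tw,\qquad P_{p+1}(w)=\tfrac1p\,\mathcal A(w,w)^T\nabla P_p(w).\tag{3.2}$$
Thus $P_3(w)=\mathcal A(w,w,w)$. For an orthogonal tensor $\sum_i\lambda_ia_i^{\otimes3}$ one finds $P_d(w)=\sum_i\lambda_i^{d-2}(a_i^Tw)^d$.

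Fix $\eta\in(0,1]$ and $\gamma\in(0,0.01]$. Put
$$d=\lceil\log s+D_\eta K^2\rceil,\qquad N=\lceil\log_2\gamma^{-1}\rceil,$$
where the constant $D_\eta$ is chosen in (4.7). Let $w\in\mathbb C^n$ be a standard complex Gaussian vector, so that its real and imaginary parts are independent $\mathcal N(0,I/2)$. Let $g_0,\dots,g_{N-1}\sim\mathcal N(0,I)$ be real. All these vectors are independent. Writing $u_j=v_j/\|v_j\|$, set
$$v_0=\operatorname{Re}\nabla P_d(w),\qquad v_{j+1}=\mathcal A\Big(u_j,\ u_j+\frac{g_j}{2^{j+7}K}\Big),\qquad z_0=\sqrt[3]{\mathcal A(u_N,u_N,u_N)}\;u_N.\tag{3.3}$$
A *run* is (3.3) followed by (3.1). A run that meets a division by zero is discarded.

**Theorem 3.1** (Convergence to a Global Minimizer). *Let $\mathcal A\ne0$ be any symmetric order-3 tensor, let $K,s$ satisfy (1.2), and let $x$ be any global minimizer of $f$. There is a constant $C_\eta$, depending only on $\eta$, with the following property. If $\zeta\in(0,1)$ and*
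$$L\ge s^{1+\eta}\,\gamma^{-C_\eta K^2}\log\zeta^{-1},$$
*then, with probability at least $1-\zeta$, one of $L$ independent runs satisfies both statements below.*

1. *$\|z_0-x\|\le\gamma\|x\|$, and $f(z_k)-f_*\le5\gamma^2\lambda^2$ for all $k\ge0$.*
2. *If $\nabla^2f(x)\succeq\omega\|x\|^4I$ and $\gamma\le\omega/60$, then with $\rho=1-\mu\omega/3$,*
$$\|z_k-x\|\le\gamma\rho^k\|x\|,\qquad f(z_k)-f_*\le5\gamma^2\rho^{2k}\lambda^2,\qquad\forall k\ge0.$$

*Each initial guess costs $O(d^2+N)$ evaluations of $\nabla f$ and $O(n(d^2+N))$ further operations.*

The bounds on $f$ also hold for the iterate with the smallest objective value among the $L$ runs, and that iterate can be identified. By Theorem 2.2, for linearly independent factors we may take $s=r$ and $K=\|G\|\|G^{-1}\|$. No smallness condition on $G-I$ is needed. In the setting of [7] we obtain the following.

**Corollary 3.1** (Orthogonal Tensors). *Let $\mathcal A=\sum_{i=1}^rx_i^{\otimes3}$ with orthogonal factors and $\|x_1\|\ge\dots\ge\|x_r\|>0$. With probability at least $1-\zeta$, one of $O_\eta(r^{1+\eta}\log(2/\zeta))$ runs satisfies*
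$$\|z_k-x_1\|\le0.01\,(1-\mu/3)^k\|x_1\|,\qquad\forall k\ge0.$$
*If $\delta>0$ in (1.4), then on the same event the run with the smallest objective value at a step $T=O(\mu^{-1}\log\delta^{-1})$ converges to $x_1$ at this rate from step $T$ on.*

*Proof.* Take $K=1$, $s=r$ and $\gamma=0.01$. The vector $x_1$ is a global minimizer, with Hessian $\|x_1\|^4I+2\|x_1\|^2x_1x_1^T$. So Theorem 3.1 applies with $\omega=1$.

For the second claim, scale so that $\|x_1\|=1$. For a unit vector $u$ and $c=\max\{u^Tx_1,0\}$,
$$1-\mathcal A(u,u,u)\ge(1-\|x_2\|^3)(1-c^2)\ge\tfrac\delta4\|u-x_1\|^2.$$
Suppose $z=tu$ with $t\ge0$ and $f(z)-f_*\le5\gamma^2$. Then (2.2) gives $2t^3\ge1$, and so
$$6(f(z)-f_*)\ge(t-1)^2+\tfrac\delta4\|u-x_1\|^2\ge\tfrac\delta8\|z-x_1\|^2.$$
Once $240\rho^{2T}\le\delta$, the best iterate is therefore within $\gamma$ of $x_1$. Theorem 3.3 below applies to it. □

For fixed $\mu$ and $\zeta$, accuracy $\epsilon$ thus costs $O_\eta\big(r^{1+\eta}(\log^2r+\log\delta^{-1})+\log\epsilon^{-1}\big)$ gradient evaluations. Neither $n$ nor $\kappa$ appears. The method of [7] follows a single trajectory and fails with probability $e^{-c_\delta n}$, whereas ours pays the factor $\log(2/\zeta)$ for confidence.

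The next consequence needs no prior knowledge of $K$.

**Corollary 3.2** (Additive Approximation). *For every symmetric $\mathcal A$ and every $\epsilon\in(0,1)$, a unit vector $u$ with $\mathcal A(u,u,u)\ge\lambda-\epsilon\sigma$ can be found, with probability at least $1-\zeta$, using $n^{1+\eta}e^{O_\eta(1/\epsilon^2)}\log(2/\zeta)$ gradient evaluations.*

*Proof.* For each $K\in\{1,2,4,\dots\}$ with $K\le2/\epsilon$, generate the initial guesses of Theorem 3.1 with $s=n$, $\gamma=\epsilon K/200$, and $\eta/2$ in place of $\eta$. Return the best of $\pm e_1$ and the vectors $z_0/\|z_0\|$. The cost bound follows because $K^2\log(200/(\epsilon K))=O(\epsilon^{-2})$.

If $\lambda\le\epsilon\sigma$, one of $\pm e_1$ suffices. Otherwise one of the values of $K$ lies in $[\sigma/\lambda,2\sigma/\lambda]$. For this value, with probability at least $1-\zeta$, some $z_0/\|z_0\|$ is within $2\gamma$ of a unit maximizer. By (1.1), its value is at least $\lambda-6\gamma\lambda\ge\lambda-\epsilon\sigma$. □

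As in [7], the proof of Theorem 3.1 has two stages. Replacing $\mathcal A$ by $c^3\mathcal A$ with $c>0$ leaves every $u_j$ unchanged and multiplies $x$ and every $z_k$ by $c$. In both proofs we therefore assume
$$\lambda=1,\qquad\|x\|=1,\qquad\mathcal A(x,x)=x,\qquad\sigma\le K.\tag{3.4}$$

**Theorem 3.2** (Initial Stage). *For every global minimizer $x$, the vector $z_0$ in (3.3) satisfies*
$$\mathbb P\big(\|z_0-x\|\le\gamma\|x\|\big)\ge s^{-1-\eta}\gamma^{C_\eta K^2}.$$
*It can be computed at the cost stated in Theorem 3.1.*

*Proof.* See Section 4. □

**Theorem 3.3** (Refinement Stage). *If $x$ is a global minimizer and $\|z_0-x\|\le\gamma\|x\|$ with $\gamma\le0.01$, then the iterates (3.1) satisfy statements 1 and 2 of Theorem 3.1.*

*Proof.* By Theorem 2.1,
$$f(z)-f_*\le5\|z-x\|^2\qquad\text{whenever }\|z-x\|\le\gamma.\tag{3.5}$$
Suppose $f(z_k)-f_*\le5\gamma^2$, which holds for $k=0$. By (2.2), $\big|\|z_k\|^3-1\big|\le0.055$. Hence $0.98\le\|z_k\|\le1.02$ and $0.9\mu\le\mu_k\le0.1$. Also
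$$\|z_{k+1}-z_k\|\le\mu\big(\|z_k\|+\|z_k\|^{-2}\big)\le0.07.$$
The step stays in the ball of radius $1.1$, so
$$f(z_{k+1})\le f(z_k)-\mu_k(1-5\mu_k)\|\nabla f(z_k)\|^2\le f(z_k).$$
Statement 1 follows by induction.

Under the hypothesis of statement 2, Theorem 2.1 gives $\frac\omega2I\preceq\nabla^2f\preceq10I$ on the ball $\|z-x\|\le\gamma$. If $z_k$ lies in this ball, then $z_{k+1}-x=(I-\mu_k\bar H)(z_k-x)$, where $\bar H$ is the average of the Hessian over the segment from $x$ to $z_k$. We have $\|I-\mu_k\bar H\|\le1-0.45\mu\omega\le\rho$. Induction and (3.5) finish the proof. □

Theorem 3.1 follows from Theorems 3.2 and 3.3 and the inequality $(1-p)^L\le e^{-pL}$.

## 4 Proof of Theorem 3.2

We assume (3.4). Steps 1 and 2 show that $P_d(x)=1$ while the Frobenius norm of $P_d$ grows subexponentially in $d$. Step 3 deduces that a random gradient of $P_d$ often points close to $x$. Step 4 improves the accuracy, and Step 5 collects the bounds.

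**Step 1.** Let $V=\mathbb R^n$, and let $A_k^{(i)}$ denote $A_k$ acting on the $i$-th factor of $V^{\otimes m}$. Put
$$B_{k,m}=\frac1m\sum_{i=1}^mA_k^{(i)},\qquad H_m=\sum_kB_{k,m}^2,\qquad h_m=\|H_m\|.$$
We prove
$$h_m\le1+\frac{18K^2}{m},\qquad\forall m\ge1.\tag{4.1}$$

This is a mean-field estimate of quantum de Finetti type. The dimension-free de Finetti theorems of Jeronimo, Wu and Xu [12] and Miyamoto [16] hold in the Frobenius norm. They lead to an error proportional to $\|\sum_kA_k\otimes A_k\|_F$, which can be $\sqrt n$ when $K=1$. We instead compare $h_m$ with $h_{m'}$ for a larger $m'$. The reflection used for this comes from the reflection positivity arguments of Kennedy, Lieb and Shastry [13] and Lieb [14].

We first show that
$$\limsup_{m\to\infty}h_m\le1.\tag{4.2}$$
Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, fix an integer $q\ge1$, and put $c_q=\mathbb E\theta_1^{2q}$. For commuting variables $\xi_k$,
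$$\mathbb E\Big(\sum_k\theta_k\xi_k\Big)^{2q}=c_q\Big(\sum_k\xi_k^2\Big)^q.$$
The operators $B_{k,m}$ have norm at most 1. Their commutators are $m^{-2}\sum_i[A_k,A_l]^{(i)}$, of norm at most $2/m$. Reordering factors therefore gives
$$\Big\|c_qH_m^q-\mathbb E\Big(\sum_k\theta_kB_{k,m}\Big)^{2q}\Big\|\le\frac{C_{n,q}}m.$$
By (1.1), $\|\sum_k\theta_kB_{k,m}\|\le\|\mathcal A(\theta)\|\le1$. Hence $\limsup_mh_m\le c_q^{-1/q}$. Since $c_q^{1/q}\to1$ as $q\to\infty$, (4.2) follows.

Next we show that, if $m=a+b$ with integers $a,b\ge1$, then
$$h_m\le h_{2a}+K^2\Big(\frac1b+\frac1m\Big).\tag{4.3}$$
Let $\psi_1,\dots,\psi_\ell$ be an orthonormal basis of the top eigenspace of $H_m$, and let $\Pi$ be the projection onto that space. Put
$$\psi=\ell^{-1/2}\sum_i\psi_i\otimes e_i\in V^{\otimes m}\otimes\mathbb R^\ell .$$
Operators $X$ on $V^{\otimes m}$ act trivially on the last factor, and $\langle\psi,X\psi\rangle=\operatorname{tr}(\Pi X)/\ell$. The projection $\Pi$ commutes with permutations of the $m$ factors. Hence
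$$\alpha=\sum_k\|A_k^{(i)}\psi\|^2\le K^2,\qquad \beta=\sum_k\langle A_k^{(i)}\psi,A_k^{(j)}\psi\rangle\quad(i\ne j)$$
do not depend on $i,j$, and $h_m=\beta+(\alpha-\beta)/m$. If $\beta<0$, then $h_m\le K^2/m$ and (4.3) holds. So assume $\beta\ge0$, which gives $\alpha-\beta\le K^2$.

Let $Y_k=B_{k,a}$ act on $V^{\otimes a}$, and let $Z_k=B_{k,b}\otimes I$ act on $V^{\otimes b}\otimes\mathbb R^\ell$. Take a singular value decomposition $\psi=\sum_i\nu_i\,p_i\otimes q_i$ across these two spaces, with $\nu_i\ge0$ and $\sum_i\nu_i^2=1$. Then
$$2\beta=2\sum_k\langle\psi,(Y_k\otimes Z_k)\psi\rangle=2\sum_{k,i,j}\nu_i\nu_j\langle p_i,Y_kp_j\rangle\langle q_i,Z_kq_j\rangle\le S_Y+S_Z,$$
where
$$S_Y=\sum_{k,i,j}\nu_i\nu_j\langle p_i,Y_kp_j\rangle^2,\qquad S_Z=\sum_{k,i,j}\nu_i\nu_j\langle q_i,Z_kq_j\rangle^2.$$

- For $S_Y$, use the reflected unit vector $\phi=\sum_i\nu_i\,p_i\otimes p_i\in V^{\otimes2a}$. We have
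$$B_{k,2a}^2-Y_k\otimes Y_k=\tfrac14(Y_k\otimes I-I\otimes Y_k)^2\succeq0.$$
Therefore $S_Y=\sum_k\langle\phi,(Y_k\otimes Y_k)\phi\rangle\le h_{2a}$.

- For $S_Z$, use $2\nu_i\nu_j\le\nu_i^2+\nu_j^2$ and the symmetry of $Z_k$:
$$S_Z\le\sum_{k,i}\nu_i^2\|Z_kq_i\|^2=\sum_k\|(I\otimes Z_k)\psi\|^2=\beta+\frac{\alpha-\beta}b.$$

Together these give $\beta\le h_{2a}+K^2/b$, and (4.3) follows.

For $m\le18$, the triangle inequality gives $h_m\le K^2$, which implies (4.1). For $m>18$, take $b=\lfloor m/4\rfloor\ge m/5$. Then $m'=2a\ge3m/2$, and (4.3) gives $h_m\le h_{m'}+6K^2/m$. Iterating this and using (4.2), we obtain
$$h_m\le1+\frac{6K^2}m\sum_{i\ge0}\Big(\frac23\Big)^i=1+\frac{18K^2}m.$$

**Step 2.** Let $\mathcal P_p$ be the real symmetric tensor with $P_p(w)=\langle\mathcal P_p,w^{\otimes p}\rangle$, where the pairing is bilinear. Let $\mathcal P_p(u)$ be its contraction with $u$ in one index, and put $\sigma_p=\max_{u\in\mathbb R^n,\|u\|=1}\|\mathcal P_p(u)\|_F$. We prove
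$$P_d(x)=1,\qquad\sigma_d^2\le M,\qquad\|\mathcal P_d\|_F^2\le sM,\qquad\text{where }M=e^{13K\sqrt d}.\tag{4.4}$$

Since $\mathcal A(x,x)=x$, Euler's identity gives $P_{p+1}(x)=P_p(x)$. This proves the first claim.

For a symmetric tensor $\mathcal T$ of order $p$,
$$\big\langle\mathcal T,\mathcal A(w,w)\otimes w^{\otimes(p-1)}\big\rangle=\Big\langle\sum_ke_k\otimes B_{k,p}\mathcal T,\ w^{\otimes(p+1)}\Big\rangle.\tag{4.5}$$
The tensor $\sum_ke_k\otimes B_{k,p}\mathcal T$ has squared norm $\langle\mathcal T,H_p\mathcal T\rangle\le h_p\|\mathcal T\|_F^2$, and symmetrization does not increase the norm. For $\mathcal T=\mathcal P_p$, the left side of (4.5) is $P_{p+1}(w)$. As $\|\mathcal P_3\|_F^2=\|\mathcal A\|_F^2\le sK^2$, Step 1 yields
$$\|\mathcal P_d\|_F^2\le sK^2\prod_{p=3}^{d-1}\Big(1+\frac{18K^2}p\Big)\le s\prod_{p=1}^d\Big(1+\frac{10K^2}p\Big)^2.\tag{4.6}$$

Now differentiate $P_{p+1}$ in a real unit direction $u$. For $p\ge2$,
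$$(p+1)\langle\mathcal P_{p+1}(u),w^{\otimes p}\rangle=2\Big\langle\sum_ke_k\otimes\mathcal P_p(A_ku),\,w^{\otimes p}\Big\rangle+(p-1)\big\langle\mathcal P_p(u),\mathcal A(w,w)\otimes w^{\otimes(p-2)}\big\rangle.$$
The first tensor on the right has squared norm at most $\sigma_p^2\sum_k\|A_ku\|^2\le K^2\sigma_p^2$. To the second term apply (4.5) with $\mathcal T=\mathcal P_p(u)$. This gives
$$\sigma_{p+1}\le\frac{2K+(p-1)\sqrt{h_{p-1}}}{p+1}\,\sigma_p\le\frac{2K+p-1+9K^2}{p+1}\,\sigma_p\le\Big(1+\frac{10K^2}{p+1}\Big)\sigma_p.$$
Since $\sigma_2=1$, the last product in (4.6) also bounds $\sigma_d^2$. By $\log(1+t)\le\sqrt t$, that product is at most $\exp(4\sqrt{10}\,K\sqrt d)\le M$. This proves (4.4).

**Step 3.** Put $\tau=10^{-5}\eta$. Choose $D_\eta\ge8$ so that, for all $K\ge1$ and $d\ge D_\eta K^2$,
$$d^2e^{13K\sqrt d}(1+\eta/2)^{-\tau d}\le\tau,\qquad 96\cdot9^{\tau d}\le e^{\eta d/2}.\tag{4.7}$$
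This is possible because $K\sqrt d\le d/\sqrt{D_\eta}$ and $\tau\log9<\eta/2$. We prove
$$\mathbb P\big(\|u_0-x\|\le1/8\big)\ge e^{-(1+\eta)d}.\tag{4.8}$$

We use two standard facts about polynomials in a standard complex Gaussian vector.

- Distinct monomials are orthogonal, and $\mathbb E|w_1|^{2j}=j!$. So a homogeneous polynomial $P$ of degree $p$, with symmetric tensor $\mathcal P$, satisfies $\mathbb E|P|^2=p!\|\mathcal P\|_F^2$ and $\mathbb E\|\nabla P\|^2=p\,\mathbb E|P|^2$.
- Gaussian hypercontractivity [11, Chapter 5] gives $\mathbb E|P|^4\le9^p(\mathbb E|P|^2)^2$ for every polynomial of degree at most $p$.

Write $w=tx+y$, where $t=x^Tw$. Then $t$ and $y$ are independent standard complex Gaussians in $\mathbb C$ and $x^\perp$. Expand
$$P_d(tx+y)=\sum_{j=0}^dt^{d-j}Q_j(y),$$
where $Q_j$ is homogeneous of degree $j$ and $Q_0=1$. By (4.4),
$$\sum_{j<d}(d-j)\,(d-j)!\,\mathbb E|Q_j|^2=\mathbb E|x^T\nabla P_d|^2=d\cdot d!\,\|\mathcal P_d(x)\|_F^2\le d\cdot d!\,M.$$
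For $j=d$ we have $\mathbb E|Q_d|^2\le\mathbb E|P_d|^2\le d!\,sM$. Here $s\le e^d$, and $d!\,e^d\le e\sqrt d\,d^d\le d^{d+1}$ because $d\ge8$. In all cases,
$$\mathbb E|Q_j|^2\le M\,d^{j+1},\qquad0\le j\le d.\tag{4.9}$$

The variable $|t|^2$ is exponential with mean 1. So the event
$$(1+\eta/2)d\le|t|^2\le2d\tag{4.10}$$
has probability at least $\frac12e^{-(1+\eta/2)d}$. Fix such a $t$, and take expectations over $y$ only. Put
$$F_j=t^{-j}Q_j,\qquad F=\sum_jF_j,\qquad b_j=\mathbb E|F_j|^2,\qquad B=\mathbb E|F|^2=\sum_jb_j\ge1.$$
By (4.9), $b_j\le dM(1+\eta/2)^{-j}$. Hence (4.7) gives
$$\sum_{j>\tau d}b_j\le\tau.\tag{4.11}$$
Differentiating the expansion of $P_d$, we find
$$\nabla P_d(w)=d\,t^{d-1}(Fx+R),\qquad R=-\frac1d\Big(\sum_jjF_j\Big)x+\frac td\sum_j\nabla_yF_j.$$
The two terms of $R$ lie in orthogonal subspaces. So, by (4.10) and (4.11),
$$\mathbb E\|R\|^2=\sum_j\frac{j^2+|t|^2j}{d^2}\,b_j\le3\sum_j\frac jd\,b_j\le6\tau B.$$

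Let $E$ be the event $\|R\|<|F|/32$. Then $\mathbb E[|F|^21_{E^c}]\le1024\cdot6\tau B\le B/4$. Put $\widetilde F=\sum_{j\le\tau d}F_j$. By (4.11) and the triangle inequality,
$$\big(\mathbb E[|\widetilde F|^21_E]\big)^{1/2}\ge\sqrt{3B/4}-\sqrt\tau\ge\sqrt B/2.$$
The Cauchy–Schwarz inequality and hypercontractivity now give
$$B^2/16\le\mathbb E|\widetilde F|^4\;\mathbb P(E\mid t)\le9^{\tau d}B^2\,\mathbb P(E\mid t).$$
Integrate over (4.10). With probability at least $\frac1{32}9^{-\tau d}e^{-(1+\eta/2)d}$, we have
$$\nabla P_d(w)=c\,(x+\xi)\quad\text{for some }c\in\mathbb C\setminus\{0\}\text{ and }\|\xi\|\le1/32.\tag{4.12}$$

It remains to control the phase of $c$. Multiply $w$ by an independent uniform phase $e^{i\varphi}$. This preserves the law of $w$ and multiplies the gradient by $e^{i(d-1)\varphi}$. Given (4.12), the new coefficient satisfies $\operatorname{Re}c\ge|c|/2$ with probability $1/3$. In that case $v_0$ is a positive multiple of $x+\xi'$ with $\|\xi'\|\le1/16$. For any $v\ne0$,
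$$\big\|v/\|v\|-x\big\|\le2\|v-x\|,\tag{4.13}$$
so $\|u_0-x\|\le1/8$. The second inequality in (4.7) now yields (4.8).

**Step 4.** Put $\epsilon_j=2^{-j-3}$. We prove that, conditionally on any $u_j$ with $\|u_j-x\|\le\epsilon_j$,
$$\mathbb P\big(\|u_{j+1}-x\|\le\epsilon_{j+1}\mid u_j\big)\ge e^{-513K^2}.\tag{4.14}$$
Belkin, Rademacher and Voss [4] add random jumps to a power-type iteration for orthogonally decomposable functions. Here the perturbation serves to cancel the linear part of the error, so no curvature at $x$ is needed.

Write $\xi=u_j-x$, and let $\nu=\epsilon_j/(16K)$ be the coefficient of $g_j$ in (3.3). Put $h=2\xi/\nu$, so that $\|h\|\le32K$. Then $u_j+\nu g_j=x-\xi+\nu(g_j+h)$. By symmetry, $\mathcal A(x+\xi,x-\xi)=x-\mathcal A(\xi,\xi)$. Hence
$$v_{j+1}=x-\mathcal A(\xi,\xi)+\nu\,\mathcal A(u_j)(g_j+h).$$
Let $S=\{g:\|\mathcal A(u_j)g\|\le2K\}$. Since $\|\mathcal A(u_j)\|_F\le K$, Markov's inequality gives $\mathbb P(g_j\in S)\ge3/4$. As $S=-S$, the usual Gaussian shift argument gives
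$$\mathbb P(g_j+h\in S)=e^{-\|h\|^2/2}\,\mathbb E\big[1_S(g_j)\cosh(h^Tg_j)\big]\ge\tfrac34e^{-512K^2}\ge e^{-513K^2}.$$
On this event, $\|v_{j+1}-x\|\le\epsilon_j^2+\epsilon_j/8\le\epsilon_j/4$. Then (4.13) gives (4.14).

**Step 5.** By (4.8) and (4.14), $\|u_N-x\|\le\epsilon_N\le\gamma/8$ with probability at least
$$\exp\big(-(1+\eta)d-513K^2N\big)\ge s^{-1-\eta}\gamma^{C_\eta K^2},\qquad C_\eta=2D_\eta+1028.$$
Here we used $N\le2\log\gamma^{-1}$ and $\log\gamma^{-1}\ge1$. On this event, (1.1) gives $1-3\gamma/8\le\mathcal A(u_N,u_N,u_N)\le1$. Hence $\|z_0-x\|\le\gamma/2$.

Finally we compute $\nabla P_d(w)$ without forming $\mathcal P_d$. Put $q=d-2$ and
$$y_0=w,\qquad y_{j+1}=\frac1{j+1}\sum_{i=0}^j\mathcal A(y_i,y_{j-i}).$$
The formal series $y(t)=\sum_jy_jt^j$ solves $y'=\mathcal A(y,y)$. By (3.2), $\frac{d}{dt}P_p(y)=pP_{p+1}(y)$. Comparing coefficients of $t^q$ in $P_2(y(t))$ gives
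$$(q+1)P_d(w)=\sum_{i=0}^qy_i^Ty_{q-i}.$$
Apply the chain rule in reverse order, as in reverse-mode differentiation. For $i=q,q-1,\dots,0$, set
$$\bar y_i=2y_{q-i}+\sum_{j=i}^{q-1}\frac2{j+1}\mathcal A(\bar y_{j+1},y_{j-i}),$$
where the bar marks an adjoint variable and does not denote conjugation. Then $\nabla P_d(w)=\bar y_0/(q+1)$.

The two recursions use $O(d^2)$ contractions $\mathcal A(\cdot,\cdot)$, and the rest of (3.3) uses $N+1$. A complex contraction consists of four real ones. By polarization and (2.1), a real contraction costs two evaluations of $\nabla f$ and $O(n)$ operations. This completes the proof. □

## 5 Examples

The first example shows that the probability in Theorem 3.2 is optimal, apart from $\eta$ and the constant in the exponent.

**Example 5.1.** Let $q\ge2$ and $\ell\ge1$. Let $\mathcal A$ be the tensor of the cubic form
$$\frac{3\sqrt3}2\sum_{i=1}^\ell a_i\|y_i\|^2,\qquad a_i\in\mathbb R,\quad y_i\in\mathbb R^q.$$
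The $i$-th term, with its coefficient, is at most $(a_i^2+\|y_i\|^2)^{3/2}$. So $\lambda=1$, and every unit vector supported on one block with $a_i=1/\sqrt3$ is a global minimizer.

The slices are mutually orthogonal. Their squared norms are $3q/4$ for each $a_i$ and $3/2$ for each coordinate of $y_i$. Hence (1.2) holds with equality for $K^2=3q/4$ and $s=3\ell$.

These minimizers form $\ell$ spheres of dimension $q-1$ and radius $\sqrt{2/3}$. A volume comparison in the equatorial ball shows that each sphere contains at least $(4\gamma)^{-(q-1)}$ points at mutual distance at least $3\gamma$. The balls of radius $\gamma$ about all these points are disjoint. Therefore, for *any* random vector $z$ and any $\gamma\le0.01$, some global minimizer $x$ satisfies
$$\mathbb P(\|z-x\|\le\gamma)\le\ell^{-1}(4\gamma)^{q-1}\le3s^{-1}\gamma^{K^2/3}.$$

That example concerns reaching a prescribed minimizer. The next one uses Nesterov's reduction [18] (see also [9]) to show that, under a standard hypothesis, a cost exponential in $K^2$ is needed even to approximate $f_*$.

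**Example 5.2.** Take a graph with $m$ vertices, a nonempty edge set $E$, and clique number $c$. Let $\mathcal A$ be the tensor of $\sum_{\{i,j\}\in E}a_ia_jy_{ij}$, so that $n=m+|E|$. The Motzkin–Straus theorem [17] states that
$$\max_{\|a\|=1}\sum_{\{i,j\}\in E}a_i^2a_j^2=\tfrac12(1-1/c).$$
Maximizing over the direction of $y$, and then over $\|a\|^2+\|y\|^2=1$, gives $\lambda^2=\frac2{27}(1-1/c)\ge\frac1{27}$.

The slices are mutually orthogonal, with squared norms $\deg(i)/18$ and $1/18$. So we may take $K^2=3m/2$. Since $6f_*=\|\mathcal A\|_F^2-\lambda^2$, any $z$ with $f(z)-f_*\le5\gamma^2\lambda^2$ for $\gamma=0.01/m$ determines $c$.

An algorithm finding such a $z$ in time $2^{o(K^2)}\operatorname{poly}(n,\gamma^{-1})$ would thus compute clique numbers in time $2^{o(m)}$. This is impossible under the randomized exponential time hypothesis [10]. On these instances, Theorem 3.1 uses $2^{O(m\log m)}$ operations.

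## 6 Conclusions

Gradient descent with the initialization (3.3) and restarts solves the best rank-one approximation problem to any prescribed accuracy for every symmetric tensor of order three. It converges linearly when the global minimizer is nondegenerate. The number of gradient evaluations is almost linear in the stable rank of the unfolding, and the exponential part of the cost depends only on $K$ and the accuracy. The constants in our proof are large, and we make no claim about practical speed. It remains open whether the factor $s^\eta$ can be removed, and whether the theorem extends to higher orders.
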